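# Ask a Few Twins Twice: Minimax Limits of Cold-Start Digital Twin Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

SYN-DIGITS (Fan et al., 2026) predicts human answers to a new question from $m$ reference questions and $n$ digital twins, each queried $S$ times per question. We study how far its two main error bounds can be improved.

For distribution-level calibration with diffuse transfer coefficients and bounded reweighting, we determine the minimax error up to a logarithmic factor in one term, and up to constants when $S$ is bounded. Suppose transfer and coverage are exact and $n\ge m$. One answer per question then leaves an error of order $m^{-1/2}$, however many twins are used. Interviewing $r$ of them again changes the minimax error to $m^{-1/2}\min\{1+r,n/m\}^{-1/4}$. About $n/m$ second interviews are therefore as good, in order, as querying every twin twice. The SYN-DIGITS ensemble has worst-case error at least of order $(mS)^{-1/2}$ for every $n$.

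The individual-level bound uses a penalty that depends on the unobserved target, and we show that in general no estimator attains it. Among normalized instances for which it promises error $\psi\in[3\xi_D,1]$, the minimax error has order $\min\{1,\psi+\min(\psi^2/\xi_H,\psi^3/\xi_D)\}$, where $\xi_H$ and $\xi_D$ are the human and twin noise radii.

## 1 Introduction

### 1.1 Background

A digital twin is a language model prompted to answer as a particular person. Fan, Huang, Peng, Wang and Wu (2026) use twins to predict how people would answer a *target question* that no human has been asked. Their framework, SYN-DIGITS, relies on the target being related to a set of *reference questions* in the same way for twins and for humans. The twins' own answers may be badly biased.

### 1.2 Problem and Existing Guarantees

Fan et al. prove two main upper bounds and no lower bounds.

1. **Distribution level.** Only the human marginals on the references are known. For diffuse transfer coefficients, and ignoring logarithms, a convex reweighting of the twins has error of order at most
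$$\tau+\Delta_H+\Delta_D+\frac1{\sqrt{mS}}+\frac1{\sqrt n}.\tag{1}$$
Here $\tau$ measures imperfect coverage of the human population, and $\Delta_H,\Delta_D$ measure imperfect transfer.
2. **Individual level.** Each person's reference answers are known. There exists a ridge penalty whose error is bounded, up to a constant, by an infimum $\Psi$ over candidate subspaces. The penalty may depend on the unknown mean matrices.

Our question is:

> *What accuracy can the best procedure guarantee under the assumptions of these two theorems?*

### 1.3 Core Idea and Contributions

Variation in the twins' answers has two sources: real differences between twins and sampling noise in the simulator. Only the first carries over to the target question. One answer per question cannot separate the two. But the noise affects only the diagonal of the expected second-moment matrix, and a diagonal can be estimated from few repeated answers. Our contributions are as follows.

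1. **The distribution-level rate (Theorem 4.1).** The last two terms of (1) can be replaced by
$$\frac{1}{\sqrt S\,(mn)^{1/4}}+\frac{\mathbb 1\{S=1\}}{\sqrt m\,(1+r)^{1/4}}+\frac{\sqrt{m\wedge n}}{n},$$
where $r$ twins are interviewed a second time if $S=1$. Every term is necessary, the last up to a factor $\log(e\min\{m,n,S\})$. The upper bound is attained by solving one linear system.
2. **A limit on the weighted ensemble (Proposition 4.2).** The method of Fan et al. cannot remove the term $(mS)^{-1/2}$, whatever penalty is selected from the reference data.
3. **The price of oracle tuning (Theorem 5.1).** On normalized instances with $\Psi\le\psi$, we find the minimax individual-level error up to constants. It can stay bounded away from zero while $\psi\to0$.

Section 2 discusses related work, and Section 3 gives the basic example. Sections 4 and 5 treat the two calibration problems. Section 6 discusses limitations, and Appendix A contains the proofs.

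## 2 Related Work

**Measurement error.** Non-identifiability of a regression with noisy covariates is classical (Reiersøl, 1950). So is correcting a Gram matrix with replicate measurements (Fuller, 1987); see Loh and Wainwright (2012) for corrected Gram matrices in high dimensions. McCaffrey, Lockwood and Setodji (2013) correct weighting estimators for such error. We borrow these ideas. Our contribution is the joint minimax dependence on $n,m,S,r$, with no rank or eigenvalue condition.

**Synthetic control.** Ferman and Pinto (2021) show that noise biases synthetic control weights, which is the mechanism behind Proposition 4.2. Hirshberg (2021) analyzes regularized least squares with errors in variables and obtains fourth-root upper bounds. Agarwal, Shah and Shen (2020) study principal component regression under low rank. The preprint arXiv:2612.42617 gives minimax prediction rates under measurement error in terms of a covariance spectrum. Our estimand is a single population mean, and coverage of rare twin types contributes a further term.

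**Reweighting and rare types.** For accurately observed covariates, Yu and Szepesvári (2012) prove a root-$n$ bound for kernel mean matching. Our coverage estimate uses a leave-one-out identity as in Mourtada and Rosasco (2022). Our rare-type lower bound adapts the moment-matching method of Wu and Yang (2019). Ma et al. (2022) and Zeng et al. (2024) use that method for policy evaluation and treatment effects.

**Adaptation in transfer learning.** Hanneke and Kpotufe (2023) and Chakraborty and Maity (2026) study gaps between oracle and adaptive rates in other transfer models. Cai, Cai and Zhang (2016) recover a missing block of an approximately low-rank matrix. Theorem 5.1 follows the optimal-recovery approach of bounding the distance between instances that fit the same data (Micchelli and Rivlin, 1977).

## 3 Warm-up: One Answer per Question

### 3.1 Problem Setup

We treat binary answers; Remark 4.1 covers more categories. A twin has answer probabilities $q\in[0,1]^m$ on the references and $q_\star\in[0,1]$ on the target, where $m\ge2$. We draw $n\ge1$ twins independently from an unknown law $Q$.

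Each twin answers each question $S$ times, independently given its probabilities. The observed frequencies are $Y\in[0,1]^{n\times m}$ and $Y_\star\in[0,1]^n$. When $S=1$, a uniformly random set $I$ of $r\in\{0,\dots,n\}$ twins answers every question once more, giving reference answers $Y'_{ij}$. Fan et al. consider $r=0$.

The human reference marginals $P\in[0,1]^m$ are known, and the target marginal $P_\star$ is not. Fix constants $B,\bar a\ge2$.

**Assumption 3.1 (Diffuse transfer).** Some $c\in\mathbb R^m$ satisfies $\mathbf 1^\top c=1$, $\|c\|\le B/\sqrt m$, and
$$|c^\top P-P_\star|\le\Delta_H,\qquad \mathbb E_Q(c^\top q-q_\star)^2\le\Delta_D^2.$$

**Assumption 3.2 (Reachability).** There are a function $a$ of the twin with values in $[0,\bar a]$ and a number $\pi^\circ\in[0,1-\mathbb E_Qa]$ such that
$$m^{-1/2}\big\|P-\mathbb E_Q[aq]-\pi^\circ\mathbf 1\big\|\le\tau.$$

These are the conditions behind (1). Fan et al. also bound $\mathbb E_Qa$ from below. Our upper bound does not need this, and our lower-bound instances have $\mathbb E_Qa=1$.

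**Problem 3.1.** Determine
$$\mathcal R=\inf_{\widehat P_\star}\ \sup\ \mathbb E|\widehat P_\star-P_\star|,$$
where the supremum is over all $(Q,P,P_\star)$ satisfying both assumptions.

Norms are Euclidean for vectors and operator norms for matrices. Constants in $\lesssim$ depend only on $B$ and $\bar a$.

### 3.2 A Theoretical Case Study: Indistinguishable Simulators

Let $0<s\le1/4$, and give each twin a uniform sign $\zeta$. Set
$$q_1=\tfrac12+\zeta u,\qquad q_\star=\tfrac12+\kappa\zeta u,\qquad q_j=\tfrac12\quad(j\ge2).$$
Consider the two choices
$$(u,\kappa)=\Big(s,\frac1{\sqrt m}\Big)\qquad\text{and}\qquad(u,\kappa)=\Big(2s,\frac1{4\sqrt m}\Big).\tag{2}$$

Put $P=\frac12\mathbf 1+se_1$ and $P_\star=\frac12+\kappa s$. Transfer is exact with $c_1=\kappa$ and $c_j=(1-\kappa)/(m-1)$ for $j\ge2$, and $\|c\|^2\le3/m$. Coverage is exact with $a=1+\zeta s/u$.

In one interview every answer is marginally a fair coin. The only dependence is the covariance $\kappa u^2=s^2/\sqrt m$ between question 1 and the target, and this is the same for both choices. The data thus have the same law, while the targets differ by $3s/(4\sqrt m)$.

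**Proposition 3.1 (Single-interview floor).** If $S=1$, then $\mathcal R\gtrsim m^{-1/2}(1+r)^{-1/4}$ for every $n$, even when $\tau=\Delta_H=\Delta_D=0$.

The example proves the case $r=0$. Appendix A.1 handles general $r$.

## 4 Distribution-level Calibration

### 4.1 Algorithm

Write $X=Y/\sqrt m$, $p=P/\sqrt m$ and $\Pi=I_m-\mathbf 1\mathbf 1^\top/m$. Estimate the simulator's noise by the diagonal matrix
$$\widehat D_{jj}=\begin{cases}\dfrac1{nm(S-1)}\sum_{i}Y_{ij}(1-Y_{ij}),&S\ge2,\\[6pt] \dfrac1{2rm}\sum_{i\in I}(Y_{ij}-Y'_{ij})^2,&S=1,\ r\ge1,\\[6pt] 0,&S=1,\ r=0.\end{cases}$$
Set
$$\lambda=\tau^2+\frac1{S\sqrt{mn}}+\frac{\mathbb 1\{S=1\}}{m\sqrt{1+r}}+\frac{m\wedge n}{n^2}.\tag{3}$$

**Algorithm 1 (Noise-corrected ensemble).**

1. Form $\widehat G=X^\top X/n-\widehat D$.
2. Let $\widehat v$ minimize, over $v\perp\mathbf 1$,
$$J(v)=\|\Pi(p-\widehat Gv)\|^2+\lambda^2\|v\|^2+\frac{\|Xv\|^2}{n^2S}.$$
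3. Put $\widehat w=X\widehat v/n$ and $\widehat\pi=\mathbf 1^\top(p-\widehat G\widehat v)/\sqrt m$.
4. Output $\widehat P_\star=\widehat w^\top Y_\star+\widehat\pi$, clipped to $[0,1]$.

The output is still a weighted sum of twins plus an intercept. However, the weights may be negative, and their fit to the references is measured after the noise contribution is subtracted. The algorithm does not use $B$, $\bar a$, $\Delta_H$ or $\Delta_D$.

### 4.2 Theoretical Analysis

The proof of the following theorem is in Appendices A.2 and A.3.

**Theorem 4.1 (Distribution-level minimax rate).** Under Assumptions 3.1 and 3.2, put $\ell=\log(e\min\{m,n,S\})$ and
$$\varepsilon_0=\tau+\Delta_H+\Delta_D+\frac1{\sqrt S\,(mn)^{1/4}}+\frac{\mathbb 1\{S=1\}}{\sqrt m\,(1+r)^{1/4}}.$$
Then
$$\min\Big\{1,\ \varepsilon_0+\frac{\sqrt{m\wedge n}}{n\ell}\Big\}\ \lesssim\ \mathcal R\ \lesssim\ \min\Big\{1,\ \varepsilon_0+\frac{\sqrt{m\wedge n}}{n}\Big\},$$
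and Algorithm 1 attains the upper bound. The bounds agree up to constants if $\min\{m,S\}$ is bounded or if $S\lesssim(n/m)^{3/2}$.

**Discussion.** For $n\le m$, the theorem shows that (1) is optimal up to logarithms. For $n\ge m$ and $\tau=\Delta_H=\Delta_D=0$, the comparison is as follows.

| Design | Bound (1) | Minimax error |
|---|---|---|
| $S=1$, $r=0$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $S=1$, general $r$ | $m^{-1/2}$ | $m^{-1/2}\min\{1+r,n/m\}^{-1/4}$ |
| $2\le S\le(n/m)^{3/2}$ | $(mS)^{-1/2}+n^{-1/2}$ | $S^{-1/2}(mn)^{-1/4}$ |
| $S\ge\max\{2,(n/m)^{3/2}\}$ | $n^{-1/2}$ | $\sqrt m/n$, up to the factor $\ell$ |

Taking $r=\lceil n/m\rceil$ costs $O(n)$ extra simulator calls, on top of $n(m+1)$. It gives the same order of error as doubling every call, and $1+r=o(n/m)$ does not.

**The weighted ensemble.** In the binary case, the distribution-level algorithm of Fan et al. minimizes
$$m^{-1}\|P-Y^\top w-\pi\mathbf 1\|^2+\lambda'\|w\|^2\quad\text{over }w\ge0,\ \pi\ge0,\ \mathbf 1^\top w+\pi\le1,\tag{4}$$
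and returns $w^\top Y_\star+\pi$. The next result, proved in Appendix A.4, shows that a sharper analysis of this method cannot give Theorem 4.1.

**Proposition 4.2 (Floor for the weighted ensemble).** Let $\lambda'\ge0$ and the minimizer of (4) be selected in any way from $(P,Y)$. For all $n,m,S$, there is an instance with $\tau=\Delta_H=\Delta_D=0$ on which the expected absolute error is at least $1/(32\sqrt{mS})$.

**Remark 4.1 (More categories).** Theorem 4.1 holds for any fixed number $K$ of categories and any fixed discrepancy norm, with constants depending on both. For the upper bound, apply Algorithm 1 to each category and project onto the simplex. For the lower bound, use only two categories.

## 5 Individual-level Calibration

### 5.1 Setup

Let $n,m\ge2$, and let $M,\widetilde M\in\mathbb R^{n\times(m+1)}$ be the human and twin mean matrices. We observe noisy versions of $\widetilde M$ and of the reference block $M_{\rm ref}$. The error of a prediction $g$ of the target column is $n^{-1/2}\|g-M_\star\|$.

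Write $H=M/\sqrt n$ and $T=\widetilde M/\sqrt n$, and fix $\alpha\in(0,1/2)$. Under the sub-Gaussian noise model of Fan et al., with probability at least $1-\alpha$ the two noise matrices have norms at most $C_0\sqrt n\,\xi_H$ and $C_0\sqrt n\,\xi_D$. Here $C_0$ is an absolute constant, and
$$\xi_H=\sigma_{HU}\Big(1+\sqrt{\tfrac mn}+\sqrt{\tfrac{\log(4/\alpha)}n}\Big),\qquad \xi_D=\frac{\sigma_{DT}}{\sqrt S}\Big(1+\sqrt{\tfrac{m+1}n}+\sqrt{\tfrac{\log(4/\alpha)}n}\Big).$$
We take the noise scales $\sigma_{HU},\sigma_{DT}$ to be positive and known.

Let $V\subset\mathbb R^{m+1}$ be a nonzero subspace with $e_\star\notin V$, and let $P_V$ be its orthogonal projector. Let $\beta_V$ be the shortest vector with $(\beta_V,-1)\perp V$. Define
$$\delta_H=\|H(I-P_V)\|,\qquad \delta_D=\|T(I-P_V)\|,\qquad \gamma=\min_{v\in V,\ \|v\|=1}\frac{\|Tv\|}{\|H\|}.$$
The ridge transfer theorem of Fan et al. gives a penalty whose error, with probability $1-\alpha$ and up to arbitrarily small slack, is at most a constant times
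$$\Psi=\inf_{V:\,\gamma>0}\Big[(1+\|\beta_V\|)\Big(\delta_H+\frac{\delta_D+\xi_D}{\gamma}\Big)+\|\beta_V\|\,\xi_H\Big].\tag{5}$$

Rescaling $(H,\xi_H)$ rescales both $\Psi$ and the error, while rescaling $(T,\xi_D)$ leaves $\Psi$ unchanged. We fix these units by setting
$$\mathcal M(\psi)=\{(H,T):\ \|H\|=\|T\|=1,\ \Psi\le\psi\}.$$
Let $\mathcal R_{\rm ind}(\psi)$ be the infimum of the errors that an estimator can guarantee, with probability $1-\alpha$, on all of $\mathcal M(\psi)$.

### 5.2 Theoretical Analysis

The proof of the following theorem is in Appendix A.5.

**Theorem 5.1 (Price of oracle tuning).** For $3\xi_D\le\psi\le1$, with absolute constants,
$$\mathcal R_{\rm ind}(\psi)\asymp\min\Big\{1,\ \psi+\min\Big(\frac{\psi^2}{\xi_H},\frac{\psi^3}{\xi_D}\Big)\Big\}.$$
One estimator attains the upper bound for all such $\psi$.

**Discussion.** The promised error $\psi$ is attainable up to a constant if $\psi\lesssim\xi_H+\sqrt{\xi_D}$. If $\psi\gtrsim\sqrt{\xi_H}+\xi_D^{1/3}$, no estimator improves on the zero prediction by more than a constant factor in the worst case.

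The ridge transfer theorem is correct as an existence statement. But its penalty can encode information about $M_\star$ that the data do not contain. In the hard instances, the twins have a weak direction that loads mostly on the target. Humans may share this direction or lack its target component, and (5) is small in both cases. Their reference answers are the same, so cross-validation on those answers cannot decide.

## 6 Discussion

**Summary of contributions.** With diffuse transfer, the distribution-level guarantee of SYN-DIGITS is optimal up to logarithms for single interviews. When twins far outnumber questions, a few repeated interviews improve it polynomially. The individual-level guarantee is stronger than any estimator can deliver in general.

**Practical guidance.** For a stochastic simulator with $n\gg m$, the results support repeating about $n/m$ interviews and correcting the diagonal. They do not support repeating the queries of a deterministic simulator.

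**Limitations and future directions.** We do not settle the logarithmic factor on the last term of Theorem 4.1, or the dependence on $B$ and $\bar a$. Algorithm 1 needs the coverage bound $\tau$. Our lower bounds concern the stated sampling design, and adaptively chosen queries may do better. The estimator in Theorem 5.1 uses the normalization and the noise radii, and we make no claim that it is computationally efficient.

## Appendix A: Proofs

Write $\mathrm{Hel}^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le\chi^2$.

We use Le Cam's two-point bound in the following form. If two instances have the same $P$, targets at distance $\delta$, and data laws with $\mathrm{Hel}^2\le1/4$, then $\mathcal R\ge\delta/4$.

### A.1 Proof of Proposition 3.1

Take (2) with $s=(1+r)^{-1/4}/16$. Twins interviewed once have the same law in both instances.

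For a twin interviewed twice, code its four answers to question 1 and the target as $y\in\{\pm1\}^4$. Its other answers are independent fair coins. Relative to the uniform law, $y$ has density
$$\mathbb E_\zeta\prod_{k=1}^4(1+\zeta b_ky_k),\qquad |b_k|\le4s.$$
The expansion has seven nonconstant orthonormal terms, each with coefficient at most $(4s)^2$. So its $\chi^2$ divergence from the uniform law is at most $7(4s)^4$.

By the triangle inequality and subadditivity, the two data laws have $\mathrm{Hel}^2\le28r(4s)^4\le1/4$. The targets differ by $3s/(4\sqrt m)$. ∎

### A.2 Proof of Theorem 4.1: Upper Bound

Let $X_0$ have entries $q_{ij}/\sqrt m$, and put $N=X-X_0$. Let $U$ project onto the column space of $X_0$. Define
$$A=\Pi X_0^\top X_0\Pi/n+\lambda I,\qquad \eta^2=(\Pi p)^\top A^{-1}\Pi p,$$
and write $\|x\|_{A^{-1}}^2=x^\top A^{-1}x$. Considering $n\ge m$ and $n<m$ separately in (3) gives $\lambda\ge1/(nS)$.

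**Step 1: Coverage.** We show that $\mathbb E\eta^2\lesssim1$.

Put $z_i=\Pi q_i/\sqrt m$, so that $\|z_i\|\le1$, and let $\mu=\mathbb E[a_iz_i]$. Assumption 3.2 gives $\|\Pi p-\mu\|_{A^{-1}}\le\tau/\sqrt\lambda\le1$.

Let $k=\lfloor n/2\rfloor$ and $\widehat\mu=(n-k)^{-1}\sum_{i>k}a_iz_i$. Cauchy–Schwarz gives $(v^\top\widehat\mu)^2\le2\bar a^2v^\top Av$ for all $v$. Hence $\|\widehat\mu\|_{A^{-1}}^2\le2\bar a^2$.

Next let $A_1=n\lambda I+\sum_{i\le k}z_iz_i^\top\preceq nA$ and $g=z_{k+1}^\top A_1^{-1}z_{k+1}$. Since $\widehat\mu$ is independent of $A_1$,
$$\mathbb E\|\mu-\widehat\mu\|_{A^{-1}}^2\le\frac{n\bar a^2}{n-k}\,\mathbb Eg\le2\bar a^2\,\mathbb Eg.$$

By the Sherman–Morrison formula,
$$\frac g{1+g}=z_{k+1}^\top(A_1+z_{k+1}z_{k+1}^\top)^{-1}z_{k+1}.$$
This is one of $k+1$ exchangeable ridge leverages, whose sum is at most $m\wedge n$. Using $g\le1/(n\lambda)$ and (3),
$$\mathbb Eg\le\Big(1+\frac1{n\lambda}\Big)\frac{2(m\wedge n)}n\le4.$$
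The triangle inequality proves the claim.

**Step 2: Noise bounds.** Let $\mathbb E_0$ denote expectation given the twins' answer probabilities. Under it, $N$ has independent centered sub-Gaussian entries with variance proxy $1/(4mS)$. Put $D=\mathbb E_0N^\top N/n$, which is diagonal. Then
$$\mathbb E_0\|UN\|^4\lesssim S^{-2},\qquad \big(\mathbb E_0\|N^\top N/n-D\|^2\big)^{1/2}\lesssim\frac1{mS}\Big(\sqrt{\frac mn}+\frac mn\Big)\lesssim\lambda.\tag{6}$$
These are the standard net bounds (Vershynin, 2018, Sections 4.4 and 4.6). For the first, apply the sub-Gaussian tail of $x^\top Nv$ on $1/4$-nets of the unit spheres of $\operatorname{range}(U)$ and $\mathbb R^m$. Each net has at most $9^m$ points. For the second, apply Bernstein's inequality to $\|Nv\|^2/n$ on one such net.

Put $\bar D=\mathbb E_0[\widehat D\mid Y]$, so that $\|\bar D\|\le1/(mS)$. In each case $\mathbb E_0\|\bar D-D\|^2\lesssim\lambda^2$:

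- If $S\ge2$, then $\bar D=\widehat D$ is unbiased for $D$, and each of its $m$ diagonal entries has variance at most $1/(nm^2S^2)$. Use the Frobenius norm.
- If $S=1$ and $r\ge1$, then $\bar D-D$ is half the diagonal of $N^\top N/n-D$.
- If $S=1$ and $r=0$, then $\|D\|\le1/m\le\lambda$.

Only in the second case can $\widehat D$ differ from $\bar D$. There each diagonal entry of $\widehat D$ has variance $O(1/(m^2r))=O(\lambda^2)$ given $Y$ and the answer probabilities.

Set $W=N^\top N/n-\bar D$. For every vector $v$ determined by $Y$ and the answer probabilities, we obtain
$$\mathbb E_0\|W\|^2\lesssim\lambda^2,\qquad \mathbb E_0\|(\widehat D-\bar D)v\|^2\lesssim\lambda^2\,\mathbb E_0\|v\|^2.\tag{7}$$

**Step 3: A comparator.** Let $\bar G=X^\top X/n-\bar D$ and $Z=\|W\|+2\|UN\|^2/n$. Then $\mathbb E_0Z^2\lesssim\lambda^2$. For every $v$,
$$v^\top\bar Gv=\frac{\|X_0v\|^2}n+\frac{2(X_0v)^\top UNv}n+v^\top Wv\ge\frac{\|X_0v\|^2}{2n}-Z\|v\|^2.$$
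Thus $\Gamma=\Pi\bar G\Pi+(Z+\lambda)I$ satisfies $\Gamma\succeq A/2$ and $\Gamma\succeq\lambda I$.

The vector $v^\circ=\Gamma^{-1}\Pi p$ is orthogonal to $\mathbf 1$, and
$$\lambda\|v^\circ\|^2\le v^{\circ\top}\Gamma v^\circ\le2\eta^2.$$
Its residual is
$$\Pi(p-\widehat Gv^\circ)=(Z+\lambda)v^\circ+\Pi(\widehat D-\bar D)v^\circ.$$
Finally,
$$\frac{\|Xv^\circ\|^2}{n^2S}=\frac{v^{\circ\top}(\bar G+\bar D)v^\circ}{nS}\le2\eta^2\Big(\frac1{nS}+\frac1{mnS^2\lambda}\Big)\le4\lambda\eta^2.$$
By (7), the minimum $\widehat J=J(\widehat v)\le J(v^\circ)$ satisfies
$$\mathbb E_0\widehat J\lesssim\lambda\eta^2.\tag{8}$$

**Step 4: Absorbing the twin defect.** Let $\rho_i=q_{i\star}-c^\top q_i$ and $\Delta_n^2=\|\rho\|^2/n$, so that $\mathbb E\Delta_n^2\le\Delta_D^2$. Let $\theta=A^{-1}\Pi X_0^\top\rho/n$ be the ridge regression of $\rho$ on $X_0\Pi$. Put
$$\rho^\circ=\rho-X_0\theta,\qquad \vartheta=\sqrt m\,c+\theta.$$
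Then $\theta\perp\mathbf 1$ and $\Pi X_0^\top\rho^\circ/n=\lambda\theta$. Comparison with the zero vector in the ridge objective gives $\|\rho^\circ\|^2/n+\lambda\|\theta\|^2\le\Delta_n^2$.

Also $\theta^\top A\theta=(X_0\theta)^\top\rho/n\le\Delta_n(\theta^\top A\theta)^{1/2}$. Therefore
$$\|\vartheta\|\le B+\Delta_n/\sqrt\lambda,\qquad |\vartheta^\top p-P_\star|\le\Delta_H+\eta\Delta_n.\tag{9}$$

**Step 5: Transfer.** Let $\epsilon_i=Y_{i\star}-q_{i\star}$, so that $Y_\star=X\vartheta-N\vartheta+\rho^\circ+\epsilon$. We have $\mathbf 1^\top\vartheta=\sqrt m$ and $X_0^\top N=X^\top UN-N^\top UN$. Substitution shows that, before clipping,
$$\begin{aligned}\widehat P_\star-\vartheta^\top p={}&-\vartheta^\top\Pi(p-\widehat G\widehat v)+\widehat w^\top\epsilon-\widehat w^\top UN\vartheta\\&+\widehat v^\top\Big\{\lambda\theta+\frac{N^\top\rho^\circ}n+\Big(\frac{N^\top UN}n-W+\widehat D-\bar D\Big)\vartheta\Big\}.\end{aligned}$$

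The definition of $J$ gives
$$\|\Pi(p-\widehat G\widehat v)\|^2\le\widehat J,\qquad \|\widehat w\|^2\le S\widehat J,\qquad \lambda^2\|\widehat v\|^2\le\widehat J.$$
Under $\mathbb E_0$, the vector $\epsilon$ is independent of $\widehat w$, so $\mathbb E_0(\widehat w^\top\epsilon)^2\le\mathbb E_0\widehat J$. Moreover, $\mathbb E_0\|N^\top\rho^\circ/n\|^2\le\Delta_n^2/(nS)\le\lambda\Delta_n^2$. By (6) and (7), the vector in braces therefore has root-mean-square norm $O(\sqrt\lambda\,\Delta_n+\lambda\|\vartheta\|)$.

Apply Cauchy–Schwarz to each term, and use (6), (8) and (9):
$$\mathbb E_0|\widehat P_\star-P_\star|\lesssim\Delta_H+\eta(\sqrt\lambda+\Delta_n).$$
Step 1 and Cauchy–Schwarz now give $\mathbb E|\widehat P_\star-P_\star|\lesssim\Delta_H+\Delta_D+\sqrt\lambda$. Clipping cannot increase the error and makes it at most one. ∎

### A.3 Proof of Theorem 4.1: Lower Bound

It suffices to prove each term separately. Proposition 3.1 gives the term involving $r$. For the other terms, replace $S=1$ by $S=2$. This supplies more data and changes the claimed bounds only by constants.

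Let $m'$ be the largest power of two not exceeding $m$. Let $h_1,\dots,h_{m'-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $m'$, padded with zeros. They are orthogonal to each other and to $\mathbf 1$. If $\sum_tu_t^2\le1$, the vector
$$c=\mathbf 1/m+\sum_tu_th_t/m'\tag{10}$$
satisfies $\mathbf 1^\top c=1$ and $\|c\|^2\le3/m$. Write $c^\pm=\mathbf 1/m\pm h_1/m'$.

We use the inequality
$$(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2\qquad(|x|\le1).\tag{11}$$
Suppose $F_\pm$ are the laws of $k$ independent coins with means $\frac12\pm s_i$, where $|s_i|\le s$. Write $F_\pm=(1\pm f)F$ with $F=(F_++F_-)/2$. Then (11) gives
$$\int f^2\,dF\le\min\{1,\mathrm{Hel}^2(F_+,F_-)\}\le\min\{1,8ks^2\}.\tag{12}$$

**Step 1: Structural terms.** Let $s\le1/2$, $q_\star\equiv\frac12$, $a\equiv1$ and $P_\star=\frac12\pm s$. Each of the following pairs has identical data.

- Take $q\equiv P=\frac12\mathbf 1$ and $c=\mathbf 1/m$. This requires only $\Delta_H\ge s$.
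- Take $q\equiv P=\frac12\mathbf 1+sh_1$ and $c=c^\pm$. This requires only $\Delta_D\ge s$.
- Take $q\equiv\frac12\mathbf 1$, $P=\frac12\mathbf 1+sh_1$ and $c=c^\pm$. This requires only $\tau\ge s$.

**Step 2: A weak factor.** For a uniform sign $\zeta$, take
$$q=\tfrac12\mathbf 1+\zeta sh_1,\qquad q_\star=\tfrac12\pm\zeta s,\qquad P=\tfrac12\mathbf 1+sh_1,\qquad P_\star=\tfrac12\pm s.$$
Both assumptions hold exactly, with $c=c^\pm$ and $a=1+\zeta$.

In the plus instance, let $(1+\zeta f)F$ and $(1+\zeta f')F'$ be the laws of a twin's reference and target answers given $\zeta$. After averaging over $\zeta$, the two instances have laws $(1\pm ff')\,F\otimes F'$.

By (11) and (12), their squared Hellinger distance is at most $2(8mSs^2)(8Ss^2)=128mS^2s^4$. With $s=S^{-1/2}(mn)^{-1/4}/5$, the full samples have $\mathrm{Hel}^2\le1/4$. Hence $\mathcal R\ge s/2$.

**Step 3: A moment-matching prior.** Put $L=\lceil30\ell\rceil$ and $\mu_0=1/(80L)$. Interpolate at the $L+1$ extremal points of the Chebyshev polynomial $T_L$, rescaled to $[2\mu_0,2\mu_0(1+L^2)]$. This gives a signed measure $\sigma$ on these points such that $\int\phi\,d\sigma=\phi(0)$ for all polynomials of degree at most $L$.

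Zero lies outside the interval, so the interpolation weights alternate in sign. Their total absolute mass is therefore
$$\|\sigma\|=T_L(1+2/L^2)\le\cosh2<4.$$

With $\delta_x$ denoting a point mass, define
$$\nu=\delta_{\mu_0}-\int\frac{\mu_0}{x-\mu_0}(\delta_x-\delta_{\mu_0})\,\sigma(dx).$$
Applying $\sigma$ to $(\phi(x)-\phi(\mu_0))/(x-\mu_0)$ shows that $\int\phi\,d\nu=\phi(0)$ for the same polynomials. Since $x\ge2\mu_0$ on the support of $\sigma$, we have $1\le\|\nu\|\le9$ and $\int x\,d|\nu|\le13\mu_0$.

Draw $\mu$ from $|\nu|/\|\nu\|$, and let $\omega$ be the sign of $\nu$ at $\mu$. Then
$$\mu_0\le\mu\le\frac L{20},\qquad \mathbb E\mu\le13\mu_0,\qquad \mathbb E\omega\ge\frac19,\qquad \mathbb E\,\omega\mu^k=0\quad(1\le k\le L).$$

Let $\pi_j=\mathbb E\,e^{-\mu}\mu^j/j!$ and $s_j=\mathbb E\,\omega e^{-\mu}\mu^j/j!$, so that $|s_j|\le\pi_j$. Expanding the exponential and removing the vanishing moments gives
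$$\sum_{j\ge1}j|s_j|\le\sum_{k>L}\frac{k2^{k-1}(L/20)^k}{k!}\le\sum_{k>L}k(e/10)^k\le2^{-L}.\tag{13}$$

**Step 4: Rare types.** Let $d=\min\{m'-1,n\}\ge(m\wedge n)/4$. Draw independent copies $(\mu_t,\omega_t)_{t=1}^d$ of the pair in Step 3. This is the first prior. The second negates every $\omega_t$.

Type 0 has all answer probabilities $1/2$. Type $t\ge1$ has
$$q=(\mathbf 1+h_t)/2,\qquad q_\star=\tfrac12+\frac{\omega_t}{2\sqrt d}.$$
Transfer is exact, using (10) with $u_t=\omega_t/\sqrt d$.

Give the twin types probabilities proportional to $(10n,\mu_1,\dots,\mu_d)$. Give each human type $t\ge1$ probability $\mu_0/(10n)$, and put the rest on type 0. Then $P$ is deterministic, and
$$P_\star=\frac12+\frac\Phi d\sum_t\omega_t,\qquad \Phi=\frac{\mu_0\sqrt d}{20n}.$$
If $\sum_t\mu_t\le10n$, the density ratio is at most 2 and the instance is admissible. By Markov's inequality, this fails with probability below $0.001$.

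Now independently draw $\mathrm{Poi}(10n)$ twins of type 0 and $\mathrm{Poi}(\mu_t)$ twins of each type $t\ge1$, and list them in random order. Given their total number, they are i.i.d. from the twin law. Run any estimator on the first $n$, and output $1/2$ if there are fewer. The latter event has probability at most $(10e^{-9})^n<0.002$.

Reveal the types. Only the counts and target answers of types $t\ge1$ can distinguish the priors, and these are independent across $t$. For one such type, the count $j$ and the $jS$ target answers have joint law $(\pi_j\pm s_jf_j)F_j$. Here $f_0=0$, and $\int f_j^2\,dF_j\le\min\{1,2jS/d\}$ by (12).

By (11) and (13), the two mixtures satisfy
$$\mathrm{Hel}^2\le2d\sum_{j\ge1}|s_j|\min\{1,2jS/d\}\le4\min\{S,d\}\,2^{-L}\le10^{-6}.$$
Their total variation distance is thus at most $0.001$.

Clip the estimator to $[\frac12-\Phi,\frac12+\Phi]$, which cannot increase its error. The prior means of $P_\star$ differ by at least $2\Phi/9$, while the estimator's means differ by at most $0.002\Phi$. One of the two Bayes risks is therefore at least $(1/9-0.001)\Phi$.

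The two exceptional events contribute at most $0.006\Phi$. Consequently,
$$\mathcal R\ge\frac\Phi{10}\gtrsim\frac{\sqrt{m\wedge n}}{n\ell}.\qquad∎$$

### A.4 Proof of Proposition 4.2

Let $q_1,q_2$ be independent $\mathrm{Beta}(2S,2S)$ variables, and let $q_j=1/2$ for $j\ge3$. Take
$$c^\pm=\frac{\mathbf 1}m\pm\frac{e_1-e_2}{2\sqrt m},\qquad q_\star=(c^\pm)^\top q.$$
Since $|c_1^\pm|+|c_2^\pm|\le1$, we have $q_\star\in[0,1]$.

With $a=2\cdot\mathbb 1\{q_1>1/2\}$, put $P=\mathbb E[aq]=\frac12\mathbf 1+se_1$, where $s=\mathbb E|q_1-\frac12|$. The targets $P_\star=(c^\pm)^\top P$ differ by $s/\sqrt m$. This beta law has variance $1/(4(4S+1))$ and kurtosis below 3, so Hölder's inequality gives $s\ge1/(8\sqrt S)$.

The reference data, and hence $(w,\pi)$, have the same law in both instances. Write $\widehat P=Y^\top w+\pi\mathbf 1$. Comparison with the feasible point $(0,1/2)$ in (4) gives $\|\widehat P-P\|\le s$. Thus $|\widehat P_1-\widehat P_2|\le(1+\sqrt2)s$.

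By conjugacy, $\mathbb E[q_{ij}\mid Y]=(2+Y_{ij})/5$ for $j=1,2$. Given $Y$, the means of the two predictions therefore differ by
$$\frac{|\widehat P_1-\widehat P_2|}{5\sqrt m}\le\frac s{2\sqrt m}.$$
One instance must have absolute bias at least $s/(4\sqrt m)\ge1/(32\sqrt{mS})$. ∎

### A.5 Proof of Theorem 5.1

**Step 1: Lower bound.** Let $f_1,f_2\in\mathbb R^n$ be orthonormal. In each pair below, the instances share $T$, $H_{\rm ref}$ and the noise law. For one of them, any estimator errs by at least half the distance between their targets with probability at least $1/2>\alpha$.

First take $T=f_1e_1^\top$ and $H=f_1e_1^\top\pm(\psi/2)f_2e_\star^\top$. The candidate $V=\operatorname{span}(e_1)$ gives $\Psi\le\psi/2+\xi_D\le\psi$. Hence $\mathcal R_{\rm ind}(\psi)\ge\psi/2$.

Next put
$$b_\ast=\min\Big\{\frac{\psi}{2\xi_H},\frac{\psi^2}{12\xi_D}\Big\}.$$
If $b_\ast<2$, the first pair suffices. Otherwise let
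$$v=b_\ast^{-1}e_2+\sqrt{1-b_\ast^{-2}}\,e_\star,\qquad g=\min\{1,b_\ast\psi/3\},$$
$$T=f_1e_1^\top+\frac\psi3f_2v^\top,\qquad H_1=f_1e_1^\top+gf_2v^\top.$$
Let $H_0$ be $H_1$ with its target column set to zero. All three matrices have norm one.

For $H_1$, use $V=\operatorname{span}(e_1,v)$. Both defects vanish, $\gamma=\psi/3$, and $\|\beta_V\|\le b_\ast$. Thus $\Psi\le6b_\ast\xi_D/\psi+b_\ast\xi_H\le\psi$.

For $H_0$, use $V=\operatorname{span}(e_1)$. Then $\Psi\le g/b_\ast+\psi/3+\xi_D\le\psi$.

The two targets are at distance at least $g\sqrt3/2$, which proves the lower bound.

**Step 2: The estimator.** For each $\psi'\in\{1,\frac12,\frac14,\dots\}$, fix an enumerated countable dense subset of $\mathcal M(\psi')$. Since $\gamma\le1$, we have $\Psi\ge\xi_D$, so only finitely many of these classes are nonempty.

Call $(H',T')$ feasible if $H'_{\rm ref}$ and $T'$ are within $2C_0\xi_H$ and $2C_0\xi_D$ of the corresponding data matrices divided by $\sqrt n$. Take the smallest $\psi'$ that has a feasible element, and take its first such element. Output $\sqrt n\,H'_\star$, or zero if there is none.

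Suppose the truth $(H,T)$ lies in $\mathcal M(\psi)$. With probability at least $1-\alpha$, we then have $\psi'\le2\psi$ and
$$\|H_{\rm ref}-H'_{\rm ref}\|\lesssim\xi_H,\qquad \|T-T'\|\lesssim\xi_D.$$
It remains to bound $G=\|H_\star-H'_\star\|$, which is at most 2.

**Step 3: Comparing two fits.** Choose candidates $V,V'$ for the two instances whose values in (5) are at most $3\psi$. Put $b=1+\|\beta_V\|$, and use primes for the second instance.

For any $z$, we have
$$\|H'z\|\le\delta_H'\|z\|+\|P_{V'}z\|,\qquad \gamma'\|P_{V'}z\|\le\|T'z\|+\delta_D'\|z\|.$$
Combining them gives the noise-free form of the deterministic certificate of Fan et al.:
$$\|H'z\|\le\frac{\|T'z\|}{\gamma'}+\frac{3\psi}{b'}\|z\|.$$

Take $z=(\beta_V,-1)$, which is orthogonal to $V$ and has norm at most $b$. Then $\|Hz\|\le b\delta_H\lesssim\psi$ and $\|T'z\|\lesssim b(\delta_D+\xi_D)\lesssim\gamma\psi$. Since
$$G\le\|Hz\|+\|H'z\|+\|H_{\rm ref}-H'_{\rm ref}\|\,\|\beta_V\|,$$
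we obtain
$$G\lesssim\psi\Big(1+\frac\gamma{\gamma'}+\frac b{b'}\Big).\tag{14}$$
The same bound holds with the instances exchanged. By symmetry, assume $\dim V\le\dim V'$.

*Equal dimensions.* Choose a unit vector $v'\in V'$ with $\|T'v'\|=\gamma'$. By dimension counting, some unit vector $v\in V$ is orthogonal to $V'\cap v'^{\perp}$. Then $P_{V'}v$ is a multiple of $v'$, and
$$\gamma\le\|Tv\|\lesssim\xi_D+\gamma'+\delta_D'\lesssim\gamma'.$$
Exchanging the instances gives $\gamma\asymp\gamma'$. Apply (14) with the smaller of $b,b'$ in the numerator to get $G\lesssim\psi$.

*Unequal dimensions.* Some unit vector $v'\in V'$ is orthogonal to $V$. Hence
$$\gamma'\le\|T'v'\|\lesssim\delta_D+\xi_D\lesssim\gamma\psi\le\psi.$$
In particular $\gamma'\lesssim\gamma$, so the exchanged form of (14) gives $G\lesssim\psi b'$. The value of $V'$ in (5) yields both
$$b'\lesssim1+\frac\psi{\xi_H}\qquad\text{and}\qquad b'\lesssim\frac{\psi\gamma'}{\xi_D}\lesssim\frac{\psi^2}{\xi_D}.$$
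Together with $G\le2$, these prove the upper bound. ∎
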